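# Coupling Stochastic Strategies in Large POMDPs via Reusable Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

To run stochastic strategies on trajectory trees, Kearns, Mansour and Ng transform them into deterministic strategies that read shared random numbers. We ask how well such a transformation can preserve *similarity*. If two strategies generate trajectory distributions at total variation distance $\Delta$, how often must their deterministic versions take different paths? Any rule that uses only fresh randomness at each step can lose a factor of order $\sqrt H$, where $H$ is the horizon. For any class of $N$ strategies we construct one transformation under which, in *every* POMDP, *every* pair splits with probability at most $\delta+\tilde O(\sqrt{\log N})\,\Delta$. Here $\delta$ is a chosen tolerance, and the hidden factor is polylogarithmic in $H/\delta$. The result extends to infinite classes, with factor $\tilde O(\sqrt d)$ for smooth classes with $d$ parameters. We prove that $\sqrt{\min(H,\log N)}$ is the optimal factor up to logarithms, and that the pseudo-dimension cannot replace $\log N$.

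## 1 Introduction

A simulated run is most valuable when it serves many strategies. On the trajectory trees of Kearns, Mansour and Ng [9], a deterministic strategy selects one path. If the trees are built lazily, two strategies that select the same path share its cost, and that tree adds nothing to their estimated difference in value. Stochastic strategies are brought into this scheme by a transformation: each node receives a uniform random number, which every strategy compares with its own action probability.

This is correct for each strategy separately, but it also fixes how different strategies move *together*, and it can do so badly. Consider two strategies that ignore their observations and take the first action with probabilities $1/2$ and $1/2+\epsilon$. Over $H$ steps their trajectory distributions are within total variation distance $\epsilon\sqrt{2H}$. Yet they split with probability $1-(1-\epsilon)^H$. For $\epsilon=H^{-3/4}$ the strategies are nearly indistinguishable, and they almost never share a path. No rule that uses only fresh randomness at each step does better.

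This raises our question: is there a transformation, chosen without knowledge of the POMDP, under which strategies that *behave* alike usually follow the *same* path?

Three familiar kinds of coupling come close. Correlated sampling [3, 10, 1] couples any family of distributions so that each pair disagrees with probability at most twice its distance. Applied to whole trajectories, however, it needs the POMDP and chooses early actions with knowledge of later observations, so it does not produce strategies. Maximal agreement couplings [15] keep two processes together for as long as possible, but are built for one designated pair. In our setting, which pairs are close depends on the unknown POMDP. Finally, correlated sampling can be applied step by step, as in work on language models and agents [5, 12]. This has the square-root loss seen above, which is also familiar from the compression of communication protocols [2].

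In this paper we describe the *shared forecast* method, which replaces the factor $\sqrt H$ by $\sqrt{\log N}$, up to logarithms, for an arbitrary class of $N$ history-dependent strategies. We know of no earlier transformation that improves on the step-by-step rule for all pairs in a general class. We also prove a nearly matching lower bound. It holds for a class of pseudo-dimension at most five, so the complexity measure that controls uniform convergence in [9] does not control this kind of reuse.

## 2 Preliminaries

We consider POMDPs with actions $\pm1$, horizon $H$, and a countable set of observations, which include the rewards.¹ The state space is unrestricted, so any rule for drawing the next observation given the past is a POMDP. A **strategy** $\pi$ maps observable histories to distributions over actions. Its **bias** at a step is the mean of its action there. For a history $h$, we write $\pi(h)$ for the product of the probabilities that $\pi$ gives to the actions in $h$. A **trajectory tree** [9] is a binary tree of depth $H$, grown from the start state by sampling one successor for each action at each node.

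A **transformation** of a class $\Pi$ consists of a random **seed** $\omega$ and deterministic strategies $\pi_\omega$, one for each $\pi\in\Pi$, such that for every history $h$,

$$\Pr[\pi_\omega\text{ chooses all the actions in }h]=\pi(h).$$

Thus $\pi_\omega$ has the trajectory distribution of $\pi$ in every POMDP. For a single strategy this is Kuhn's equivalence between behavioral and mixed strategies [11]. We call the transformation of [9] the **stepwise transformation**.

For a POMDP $M$, the **distance** $\Delta_M(\pi,\pi')$ is the total variation distance between the two trajectory distributions. The **split probability** $D_M(\pi,\pi')$ is the probability that $\pi_\omega$ and $\pi'_\omega$ take different paths in a trajectory tree drawn independently of $\omega$. Every transformation has $D_M\ge\Delta_M$.

A set of strategies is an **$\alpha$-cover** of $\Pi$ if, for every $\pi\in\Pi$ and every trajectory, some member of the set has action probabilities within $\alpha$ of those of $\pi$ at every step. The member may depend on the trajectory, as in online learning [14, 16]. A finite class covers itself. A class that is $B$-Lipschitz in a parameter from the unit ball of $\mathbb R^d$ has an $\alpha$-cover of size at most $(1+2B/\alpha)^d$.

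Throughout, $C$ denotes an absolute constant that may change from line to line. For a sequence $f$, we write $\|f\|$ for its Euclidean norm and $\|f\|_I$ for the norm of its restriction to a set $I$ of steps.

We use two standard inequalities. If $X_0=0,X_1,\dots,X_H$ is a martingale, then $\Pr[\max_t|X_t|>x]\le \mathbf E|X_H|/x$ (Doob), and $\Pr[\sum_t(X_t-X_{t-1})^2>x^2]\le3\,\mathbf E|X_H|/x$ (Burkholder [4]).

Suppose $\pi$ and $\pi'$ have positive action probabilities and distance $\Delta$. Along a run of $\pi$, the likelihood ratio $\rho_t=\pi'(h_t)/\pi(h_t)$ is a martingale with $\mathbf E|\rho_H-1|=2\Delta$. With $S^2=\sum_t(\rho_t-\rho_{t-1})^2$, we get

$$\Pr[\min_t\rho_t<1/2]\le4\Delta,\qquad \Pr[S>x]\le6\Delta/x.\tag{1}$$

Integrating the second bound gives, for $A>0$ and $0<\theta<1$,

$$\mathbf E\min(1,AS)\le\theta+6A\Delta\ln(1/\theta).\tag{2}$$

**Proposition 2.1** *For every $0<\delta<1$, the stepwise transformation satisfies $D_M\le\delta+(4+12\sqrt H\ln(1/\delta))\,\Delta_M$.*

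**Proof.** By continuity, assume that all action probabilities are positive. Given the trajectory of $\pi$, the strategy $\pi'$ agrees at step $t$ with probability $\min(1,\rho_t/\rho_{t-1})$. If $\min_t\rho_t\ge1/2$, the disagreement probabilities sum to at most $2\sqrt H S$. Apply (1) and (2). ∎

We want to know how far the factor $\sqrt H$ can be lowered by a transformation that may depend on $\Pi$, but not on $M$.

## 3 The Shared Forecast Method

The idea is to write each strategy's bias as a sum of terms, each of which is usually *identical* for nearby strategies. The terms come from forecasts of the bias, computed from noisy reports of its past values. Nearby strategies usually produce the same reports. When a report does differ, it affects the forecasts only for a limited interval of time.

Section 3.1 gives a sampler that tolerates such intervals. Section 3.2 builds the forecasts for strategies with small biases, and Section 3.3 removes that restriction.

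### 3.1 The Case of Biases That Mostly Agree

Our sampler receives requests $f\in[-1/2,1/2]$ and answers each with a sign of mean $f$. It keeps a state $U$, initially uniform on $(0,1)$. For each request it draws independent uniforms $V,V'\in(0,1)$ and a fair sign $\xi$, and does the following.

1. Let $W=\min(1,2|f|/\sqrt V)$. If $U\le W$, *refresh* the state by setting $U\leftarrow WV'$.
2. If $U>|f|$, output $\xi$ and set $U\leftarrow(U+\xi f)/(1+\xi f)$. Otherwise output $\operatorname{sign}f$ and set $U\leftarrow2U/(1+|f|)$.

Step 2 reuses one uniform number by rescaling it with a likelihood ratio, a device used by Neal [13] for Metropolis decisions. Step 1 lets two copies whose states have drifted apart become equal again.

A refresh occurs with probability $\min(1,4f^2/U^2)$. If there is no refresh, then $U>2|f|$, so the output is $\xi$ and $1-U$ is divided by $1+\xi f$.

**Lemma 3.1** *Suppose each request is a function of the earlier outputs. Given those outputs, the state is uniform and the next output has mean equal to the request.*

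**Proof.** We use induction. Step 1 preserves uniformity for each value of $W$. In step 2, suppose $f\ge0$. The output $-1$ has probability $(1-f)/2$ and maps $(f,1)$ linearly onto $(0,1)$. For the output $+1$, the two cases map onto $(2f/(1+f),1)$ and $(0,2f/(1+f)]$, each with density $(1+f)/2$. ∎

Now run two copies on the same randomness for at most $T$ steps, with requests $f_t$ and $f'_t$. Certain disjoint intervals of steps are *marked*, and $f_t=f'_t$ at unmarked steps. We require that the first copy's outputs before step $t$ determine both requests, whether $t$ is marked, and whether it begins a new marked interval. The next lemma charges each marked interval only its Euclidean norm.

**Lemma 3.2** *For every $0<\theta<1$, the probability that the two outputs ever differ is at most*

$$T\theta+C\ln(1/\theta)\ \mathbf E\sum_{J\text{ marked}}\big(\|f\|_J+\|f'\|_J\big).$$

**Proof.** Declare a *failure* if exactly one copy refreshes at an unmarked step, or if either copy refreshes at a marked step. Until a failure the outputs agree: either both equal $\xi$, or both copies have just refreshed to the same state with the same request.

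Let $R=\max(U,U')/\min(U,U')-1$, where $U,U'$ are the two states. Put $\Phi=\min(1,3R)$ before a failure and $\Phi=1$ afterwards. Initially $\Phi=0$, so it suffices to bound its expected increase.

*Unmarked steps.* We show that $\Phi$ does not increase in expectation. We may assume $\Phi<1$. Let the states be $x\le y$, and put $q=\min(1,4f^2/x^2)$. The larger state refreshes only if the smaller does, and it does so with probability at least $qx^2/y^2$. Hence failure has probability at most $q(1-x^2/y^2)\le2qR$.

If both refresh, $R$ becomes zero. If neither does, $R$ becomes $(y-x)/(x+\xi f)$, whose mean is $R/(1-q/4)$. The expected new value of $\Phi$ is therefore at most

$$2qR+3R\,\frac{1-q}{1-q/4}\le2qR+3R(1-3q/4)\le3R.$$

*Marked intervals.* Within a marked interval $J$, let $Q_t$ be the sum of $f_s^2+f_s'^2$ from the start of $J$ through step $t$. Steps with $Q_t=0$ change nothing. Divide the other steps into *pieces*, which are the maximal runs on which $\sqrt{Q_t}\in(x/2,x]$ for one integer power of two $x$.

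The start of a piece and its value of $x$ are determined by earlier outputs. Within the piece, $\sum(f_t^2+f_t'^2)\le x^2$. The values of $x$ over all pieces of $J$ sum to at most $4(\|f\|_J+\|f'\|_J)$.

Condition on everything before a piece, and let $U$ be the first copy's state at that time. We claim that over the piece,

$$\mathbf E[\text{increase of }\Phi]\le\min(1,Cx/U).\tag{3}$$

We may assume $x\le1$ and $\Phi<1$, so that $U'\in[3U/4,4U/3]$. The running products $\prod(1+\xi_tf_t)$ and $\prod(1+\xi_tf'_t)$ over the piece are martingales with variance at most $e^{x^2}-1\le2x^2$. Let $Z$ be the largest deviation of either from $1$. Doob's $L^2$ inequality gives $\mathbf EZ\le4x$, and hence $\Pr[Z>U/8]\le32x/U$.

As long as there is no refresh and the deviations are at most $U/8$, each state has moved by at most twice the deviation. Both states then lie in $[U/2,2U]$. So the probability of a first refresh during this time is at most $\min(1,16x^2/U^2)\le4x/U$.

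If there is no refresh and $Z\le U/8$, then $R$ increases by at most $20Z/U$, because its two partial derivatives on this square are bounded by $2/U$ and $8/U$. Adding the three contributions proves (3).

By Lemma 3.1, $U$ is uniform given the earlier outputs. Averaging (3) over $U$ gives at most $\theta+Cx\ln(1/\theta)$. Summing over the at most $T$ pieces proves the lemma. ∎

### 3.2 The Case of Nearly Random $\Pi$

Suppose the horizon is at most $T=4^K$, with $K\ge1$, and let $0<\eta\le1/(4K+4)$. We assume that there are $N$ *reference* strategies satisfying two conditions.

- All biases of the reference strategies, and of the strategies in $\Pi$, lie in $[-\eta,\eta]$.
- Along every trajectory, the bias sequence of each $\pi\in\Pi$ is within Euclidean distance $\eta$ of that of some reference strategy.

Put $L=1+\ln N$, and $\sigma_k=2^{K-k}\eta$ for $0\le k\le K$. Number the steps from $0$, and let $u_t$ be the bias of $\pi$ at step $t$.

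**Reports.** Call $I=[2i\cdot2^s,(2i+1)2^s)\subset[0,T)$ a *left interval*, and let $I^+$ be the next interval of the same length. There are $2K$ possible lengths. For every $t$, the left intervals with $t\in I^+$ partition $[0,t)$.

For each left interval $I$ and each $1\le k\le K$, the seed contains an independent unit-rate Poisson process of points $(y,z,s)\in\mathbb R^I\times(0,\infty)^2$. When $I$ ends, let $p$ be the Gaussian density with mean $(u_t)_{t\in I}$ and independent coordinates of variance $\sigma_k^2$. Among the points with $z\le p(y)$, take the one with least $s$. Its coordinate $y$, which has density $p$, is the *report* for $(k,I)$.

The dyadic schedule is borrowed from continual private counting [6]. The sampling rule is that of [1], which was combined with Gaussian noise in [8].

**Forecasts.** At step $t$, the reports for $(k,I)$ with $t\in I^+$ give one noisy value for each earlier bias. Treat these as the biases of a uniformly random reference strategy along the current history, observed with independent $\mathcal N(0,\sigma_k^2)$ noise. Let $m^k_t$ be the posterior mean of that reference strategy's current bias. Given the history, this forecast depends on $\pi$ only through the reports.

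Set $m^0_t=0$ and $m^{K+1}_t=u_t$. As in chaining [7], define

$$f^k_t=m^{k+1}_t-m^k_t\quad(0\le k\le K),\qquad\text{so that}\qquad u_t=\sum_{k=0}^Kf^k_t.$$

**Actions.** The seed also contains the randomness for $K+1$ independent samplers, and independent uniform indices $k_t\in\{0,\dots,K\}$. At step $t$, the strategy $\pi_\omega$ sends the request $(K+1)f^{k_t}_t$ to sampler $k_t$ and plays its output. The request is legal because $|f^k_t|\le2\eta$.

Fix the Poisson processes and the indices. By Lemma 3.1, the actions $a_t$ of a given history $h$ are all chosen with probability $\prod_t\frac12(1+a_t(K+1)f^{k_t}_t)$. Averaging over the indices gives $\prod_t\frac12(1+a_tu_t)=\pi(h)$. So we have a transformation. Moreover, *the trajectory of $\pi_\omega$ is independent of the Poisson processes*.

**Lemma 3.3** *Along any fixed history, $\mathbf E\|u-m^k\|^2\le4\sigma_k^2L$ for $0\le k\le K$.*

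**Proof.** For $k=0$ we have $\|u\|^2\le T\eta^2=\sigma_0^2$. For $k\ge1$ we use the standard argument for Bayesian mixtures [17].

Write $\sigma=\sigma_k\ge\eta$. Let $P$ be the law of independent variables $Y_t\sim\mathcal N(u_t,\sigma^2)$. Let $Q$ be the uniform mixture of the corresponding laws for the reference strategies. Keeping only the nearest reference in the mixture gives

$$\mathrm{KL}(P\|Q)\le\ln N+\eta^2/(2\sigma^2)\le L.$$

Under $Q$, given $Y_{<t}$, the variable $Y_t$ is a number in $[-\eta,\eta]$ plus independent Gaussian noise. If $m$ is its mean, then $\ln\mathbf E\,e^{s(Y_t-m)}\le s^2\sigma^2$ for all real $s$. By the variational formula for relative entropy, the $t$-th conditional divergence is at least

$$\sup_s\big[s(u_t-m)-s^2\sigma^2\big]=(u_t-m)^2/(4\sigma^2).$$

For each $t$ separately, the reports used by $m^k_t$ have the law of $Y_{<t}$ under $P$. The chain rule now gives the result. ∎

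**Lemma 3.4** *Fix a history, along which $\pi$ and $\pi'$ have biases $u$ and $u'$. Let $\beta$ be the probability that their reports for $(k,I)$ differ, conditional on all the reports of $\pi$. Then $(\mathbf E\beta^2)^{1/2}\le4\|u-u'\|_I/\sigma_k$.*

**Proof.** By independence, only the report $y$ for $(k,I)$ matters. Let $p,p'$ be the two densities, and put $g=\|u-u'\|_I/\sigma_k$. The reports can differ in only two ways.

First, the point chosen by $\pi$ may have $z>p'(y)$. Given $y$, this has probability $b(y)=(1-p'(y)/p(y))_+$. Second, an earlier point may lie above the graph of $p$ and below that of $p'$. Given $y$, this has probability at most the total variation distance between the densities, which is $\mathbf Eb$.

Now $\ln(p(y)/p'(y))=g^2/2+gG$, with $G$ standard normal. So $b\le\min(1,g^2/2+g|G|)\le g(1+|G|)$. The bound follows from $\beta\le b+\mathbf Eb$. ∎

The noise level $\sigma_k$ multiplies the first of these bounds and divides the second. It will cancel, leaving $\sqrt L$.

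**Theorem 3.5** *Let $\lambda=\ln(T/\eta)$. Under the assumptions of this subsection, in every POMDP $M$ and for all $\pi,\pi'\in\Pi$,*

$$D_M(\pi,\pi')\le C\lambda^5\sqrt L\,\big(\Delta_M(\pi,\pi')+\eta\big).$$

**Proof.** Write $\Delta=\Delta_M(\pi,\pi')$. Follow the run of $\pi_\omega$, and compute along it the corresponding quantities for $\pi'$, which we denote by primes.

Cut the run just before the first step $t$ at which the likelihood ratio so far is below $1/2$, or $\sum_{s\le t}(u_s-u'_s)^2>1$. While the ratio is at least $1/2$, step $t$ changes it by at least $|u_t-u'_t|/4$. By (1), a cut therefore has probability at most $4\Delta+\Pr[S>1/4]\le28\Delta$.

From now on, all norms are over the steps before the cut. Then $\|u-u'\|\le\min(1,4S)$, and (2) gives

$$\mathbf E\|u-u'\|\le\eta+24\lambda\Delta.\tag{4}$$

We bound the probability that the first disagreement comes before the cut and from sampler $k$. Condition on the trajectory tree and on all of the seed except this sampler's randomness. The history of $\pi_\omega$ is then a function of the sampler's earlier outputs, and so are the requests of both strategies. We apply Lemma 3.2 to the steps assigned to this sampler, with $\theta=\eta/T$ and with zero requests after the cut.

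For $k=K$, mark the whole run as one interval. Since $f^K=u-m^K$, Lemma 3.3 bounds the resulting probability by

$$\eta+C\lambda(K+1)\eta\sqrt L.\tag{5}$$

For $k<K$, let $F_I$ be the event that the two strategies' reports differ for $(k,I)$ or for $(k+1,I)$. (There are no reports at level $0$.) Mark the maximal intervals $I^+$ for which $F_I$ holds. They are disjoint, and each is known to be marked when it starts. Outside them, the two strategies have the same forecasts at levels $k$ and $k+1$, and hence the same requests. Lemma 3.2 gives the bound

$$\eta+C\lambda(K+1)\ \mathbf E\sum_I\mathbf 1_{F_I}\big(\|f^k\|_{I^+}+\|f'^k\|_{I^+}\big).\tag{6}$$

The trajectory is independent of the Poisson processes, so we may fix it and average over them. Condition on the reports of $\pi$, which determine $f^k$. Lemma 3.4 and Cauchy–Schwarz give

$$\mathbf E\big[\mathbf 1_{F_I}\|f^k\|_{I^+}\big]\le\frac{12}{\sigma_k}\,\|u-u'\|_I\,\big(\mathbf E\|f^k\|_{I^+}^2\big)^{1/2}.$$

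By Lemma 3.3, $(\mathbf E\|f^k\|^2)^{1/2}\le3\sigma_k\sqrt L$. The intervals $I$ of a given length are disjoint, as are the intervals $I^+$. A second use of Cauchy–Schwarz bounds the sum over one length by $36\sqrt L\,\|u-u'\|$. The same argument applies to $f'^k$, conditioning on the reports of $\pi'$.

There are $2K$ lengths, so (6) is at most

$$\eta+C\lambda K^2\sqrt L\ \mathbf E\|u-u'\|.$$

Sum this over $k<K$, and add (5) and the probability of a cut. The theorem follows from (4) and $K+1\le C\lambda$. ∎

### 3.3 The Case of General $\Pi$

To reach arbitrary strategies, we let each action be announced gradually, through many nearly random signs. This lengthens the horizon polynomially, which Theorem 3.5 can afford. The signs are internal to the transformed strategy and require no simulator calls.

**Theorem 3.6** *There is an absolute constant $c$ with the following property. Let $0<\delta\le1/2$, and let $\Pi$ have a $(\delta/H)^c$-cover of size $N$. Then $\Pi$ has a transformation such that, in every POMDP $M$ and for all $\pi,\pi'\in\Pi$,*

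$$D_M(\pi,\pi')\le\delta+c\,\sqrt{\min(H,\,1+\ln N)}\ \ln^5(H/\delta)\ \Delta_M(\pi,\pi').\tag{7}$$

**Proof.** If $L=1+\ln N$ exceeds $H$, use Proposition 2.1. Otherwise put $\eta=c_0(\delta/H)^2$ for a small absolute constant $c_0$, and put $\gamma=\eta/H$. Let $n$ be the least odd integer that is at least $2\eta^{-2}\ln(1/\gamma)$. Let $T=4^K$ be the least power of four that is at least $Hn$. Then $\lambda=\ln(T/\eta)\le C\ln(1/\eta)$, and $\eta\le1/(4K+4)$ if $c_0$ is small.

*The slowed strategies.* Given an action $a$, let $b$ equal $-a$ with probability $\gamma$ and $a$ otherwise. Then draw $n$ independent signs of mean $\eta b$. Their majority differs from $a$ with probability at most $\gamma+e^{-n\eta^2/2}\le2\gamma$.

For $a$ drawn from $\pi$, generate this joint distribution in the opposite order: first the signs, one at a time, and then $a$ given the signs. The rule for choosing signs is a strategy $\tilde\pi$ with $Hn$ steps, for which each real action is part of the next observation. Its bias is $\eta\,\mathbf E[b\mid\text{signs so far}]\in[-\eta,\eta]$.

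Take the slowed versions of the cover as reference strategies. The prior probability that $b=1$ lies in $[\gamma,1-\gamma]$. Changing an action probability by $\alpha$ therefore changes the log-odds of $b$ by at most $2\alpha/\gamma$, both before and after conditioning on signs. The slowed bias then changes by at most $\eta\alpha/\gamma=H\alpha$. For $\alpha=(\delta/H)^c$ and $c$ large enough, $\sqrt T H\alpha\le\eta$. So Section 3.2 applies.

*The transformation.* The strategy $\pi_\omega$ obtains its signs from $\tilde\pi_\omega$. It then draws the real action from its conditional law given the signs, using a fresh uniform number from the seed. Summing over the signs shows that it chooses the actions in $h$ with probability exactly $\pi(h)$.

*The bound.* Let $\tilde M$ be the POMDP that collects $n$ signs and passes their majority to $M$. For each strategy, the real run and the run in $\tilde M$ coincide except with probability $2H\gamma=2\eta$. Hence $D_M\le D_{\tilde M}+4\eta$.

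In the real run, the signs are obtained from the trajectory by a random map that does not depend on the strategy. Hence $\Delta_{\tilde M}\le\Delta_M+4\eta$. Theorem 3.5 now gives

$$D_M\le C\ln^5(1/\eta)\sqrt L\,(\Delta_M+\eta).$$

Since $L\le H$ and $\sqrt\eta\le\delta/H$, the additive term is at most $C\delta\sqrt\eta\ln^5(1/\eta)$. This is at most $\delta$ for small $c_0$. Finally, $\ln(1/\eta)\le C\ln(H/\delta)$. ∎

For a $B$-Lipschitz class with $d$ parameters, the factor in (7) is $\sqrt d$ times a polylogarithm in $(1+B)H/\delta$.

## 4 Consequences for Approximate Planning

To use the transformation in planning, give each of $m$ trajectory trees an independent seed, and let $\hat V^\pi$ be the average return of $\pi_\omega$. This is an unbiased estimate of the value $V^\pi$, just as under the stepwise transformation. The gain appears when strategies are compared. Assume that returns lie in $[-V_{\max},V_{\max}]$.

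**Corollary 4.1** *Let $|\Pi|=N\ge2$ and $m\ge2$, and use Theorem 3.6 with $\delta=1/m$. For $0<\beta<1$, put $\kappa=\sqrt{\ln N}\ln^5(Hm)$ and $\ell=\ln(N/\beta)$. In any POMDP, with probability at least $1-\beta$, every pair $\pi,\pi'$ takes different paths in only $O(m\kappa\Delta+\ell)$ trees, where $\Delta=\Delta_M(\pi,\pi')$, and*

$$\big|(\hat V^\pi-\hat V^{\pi'})-(V^\pi-V^{\pi'})\big|=O\!\left(V_{\max}\Big(\sqrt{\kappa\Delta\ell/m}+\ell/m\Big)\right).$$

**Proof.** For a fixed pair, the trees split independently, each with probability $D\le1/m+C\kappa\Delta$. The difference of returns vanishes unless the paths split, so its variance is at most $4V_{\max}^2D$. Apply Bernstein's inequality to both quantities, and take a union bound over pairs. ∎

The corollary holds for all pairs at once, so it covers a local search that chooses its moves by looking at the trees. Suppose the search visits $\pi_0,\pi_1,\dots,\pi_r$ and builds the trees lazily. After evaluating $\pi_0$, it makes only

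$$O\Big(H\sum_{i=1}^r\big(m\kappa\,\Delta_M(\pi_{i-1},\pi_i)+\ell\big)\Big)$$

further simulator calls. The cost of a move is thus governed by how much it changes behavior. Under the stepwise transformation, the single move of Section 1 changes the path in nearly every tree, although its distance tends to zero.

These bounds concern simulator calls. We do not claim that the transformation is computationally efficient, since it maintains posteriors over a cover and performs correlated sampling in high dimension.

## 5 A Lower Bound for Every Transformation

The uniform convergence bounds of [9] depend on a stochastic class only through its **pseudo-dimension**, the VC dimension of the functions $(h,r)\mapsto\mathbf 1\{r\le\Pr[\pi\text{ plays }{+1}\text{ at }h]\}$. One might hope for the same here. The next result rules this out, and shows that Theorem 3.6 is nearly tight.

**Theorem 5.1** *For all integers $2\le q\le H$ there is a class of $2q^q$ memoryless strategies, of pseudo-dimension at most $5$, with the following property. For every transformation there are a POMDP $M$ and strategies $\pi,\pi'$ in the class such that*

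$$\Delta_M(\pi,\pi')\le2/\sqrt q\qquad\text{and}\qquad D_M(\pi,\pi')\ge0.3.$$

**Proof.** *The class.* Strategies are indexed by a side $i\in\{0,1\}$ and a word $x\in\mathbb Z_q^q$. An observation for step $t\le q$ has the form $(w^0,s^0,w^1,s^1)$, with $w^i\in\mathbb Z_q^{t-1}$ and $s^i\in\mathbb Z_q$.

If $w^i$ is a prefix of $x$, strategy $(i,x)$ takes the *position* $j=2(x_t+s^i)+i$ on the cycle $\mathbb Z_{2q}$. It plays $+1$ with probability $\sin^2(j\varphi)$, where $q\varphi$ is a right angle. If $w^i$ is not a prefix of $x$, it plays $-1$. There is also a blank observation, used after step $q$, on which every strategy plays $-1$.

Order the strategies lexicographically. For a given observation and threshold $r$, those playing $+1$ with probability at least $r$ form at most two intervals on each side. Six such sets have at most $48$ endpoints, and so produce at most $49<2^6$ patterns. The pseudo-dimension is therefore at most $5$.

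*The POMDP.* Choose words $x^0,x^1$ and edges $e_1,\dots,e_q$ of the cycle, independently and uniformly. The POMDP ignores the actions. At step $t$ it shows the first $t-1$ letters of each word, together with the shifts that put $(0,x^0)$ at the even endpoint of $e_t$ and $(1,x^1)$ at the odd endpoint.

At each of these steps, the action distributions of the two strategies have Bhattacharyya coefficient at least $\cos\varphi$. Hence, for every choice of words and edges,

$$\Delta_M\le\sqrt{1-\cos^{2q}\varphi}\le\sqrt q\,\sin\varphi\le2/\sqrt q.$$

*The split.* Fix a seed for which no strategy ever takes an action of probability zero. Almost every seed has this property. Condition on the letters and edges before step $t$, and on the two shifts at step $t$. The observations through step $t$ are now fixed. The edge $e_t$ is still uniform, and it determines the two current letters.

For a position $j$ of parity $i$, let $b_j$ be the average action at step $t$ of the deterministic strategies on side $i$ that have the given prefix and position $j$. The average is over their remaining letters. Given $e_t=\{j,j+1\}$, the remaining letters of $x^0$ and $x^1$ are independent and uniform. The two actions at step $t$ therefore differ with probability $(1-b_jb_{j+1})/2$.

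Call the edge *bad* if $b_jb_{j+1}\le0$. Since $b_0=-1$ and $b_q=1$, each half of the cycle contains a bad edge. So $e_t$ is bad with conditional probability at least $1/q$, and some $e_t$ is bad with probability at least $1-(1-1/q)^q\ge1-1/e$.

Whether step $t$ has the first bad edge is determined by the letters and edges through step $t$. Given those, the actions differ with probability at least $1/2$. The paths therefore split with probability at least $(1-1/e)/2>0.3$. Averaging over the seed, some fixed choice of words and edges has $D_M\ge0.3$. ∎

Now let $H\ge2$, $N\ge8$ and $\delta\le1/10$. Let $\kappa^*$ be the best factor for which every class of at most $N$ strategies has a transformation with $D_M\le\delta+\kappa^*\Delta_M$, for all pairs and all POMDPs. Taking the largest $q\le H$ with $2q^q\le N$ in Theorem 5.1, and comparing with Theorem 3.6, we obtain

$$\Omega\Big(\sqrt{\min(H,\ \log N/\log H)}\Big)\ \le\ \kappa^*\ \le\ O\Big(\sqrt{\min(H,\ \log N)}\ \log^5(H/\delta)\Big).$$

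We have not determined the logarithmic factors. If only a constant bound of at least $5$ on the pseudo-dimension is known, the case $q=H$ shows that the stepwise transformation is already optimal, up to a constant for each fixed $\delta\le1/10$.

## Footnotes

¹ Discounted problems are covered by truncating at the $\epsilon$-horizon time, as in [9]. For a finite class with $A$ actions, write each action as $\lceil\log_2A\rceil$ binary choices. This multiplies $H$ by that factor and leaves $N$ unchanged.
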